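\documentclass[11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ov}{\operatorname{ov}}
\numberwithin{equation}{section}

\title{Optimal alignment scores with few gaps in one string are suboptimal tests of relatedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A string of $n$ i.i.d.\ letters from a finite alphabet loses $k\to\infty$ letters at uniformly chosen positions. The remaining letters mutate, keeping a correlation of size $\rho$ with their ancestors. For $k\le n/2$, we show that the threshold for telling the resulting pair from two independent strings is $n\rho^2\asymp\sqrt k$.

Our main result is that the optimal alignment score misses this threshold by a power of $k$. Align with exactly $k$ gaps, all in the shorter string, where $k\le n^\alpha$ and $\alpha<3/11$. For every fixed scoring function which is not additive, the score keeps its null limit law, Tracy--Widom or normal, as long as $n\rho^2\le k/(\log k)^{100}$. Thresholding the score then has no asymptotic power. This range is sharp up to the logarithm for scoring functions positively correlated with the mutations. In the same range, every optimal alignment recovers fewer pairs of the true alignment than a uniformly random guess, with probability tending to one.
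\end{abstract}

\maketitle

\section{Introduction}

Two questions are asked of a pair of DNA strings. Are they related? If so, which letter descends from which? The standard answer to both is an optimal alignment. One inserts gaps so as to maximize a similarity score, declares the strings related if the maximum is large, and takes the maximizer as an estimate of the \emph{historic alignment}, the one which records what really happened.

{\footnotesize For example, let the ancestor be $Y=abbaba$. Suppose that its second letter is lost and that its fourth and fifth letters mutate, which gives $X=abbaa$. The historic alignment is on the left, and the alignment with the most matches is on the right:
\[
\begin{array}{c||c|c|c|c|c|c}
X&a&-&b&b&a&a\\\hline Y&a&b&b&a&b&a
\end{array}
\qquad\qquad
\begin{array}{c||c|c|c|c|c|c}
X&a&b&b&a&-&a\\\hline Y&a&b&b&a&b&a
\end{array}
\]
The optimal alignment has five matches instead of three, but only two of its five pairs are historic.\par}

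Duan, Matzinger and Popescu \cite{DMP} studied the optimal score when $Y$ has length $n$ and exactly $k$ gaps are inserted, all into $X$. This is the natural class of alignments for a string and a descendant produced by deletions and mutations. They observed that the score contains a normal part of size $\sqrt n$ which is the same for all alignments, and they proposed removing it when testing relatedness. For independent strings, one binary and one with normal letters, with the product scoring function and $k=n^\alpha$, $0<\alpha<1/9$, they showed that the remainder has Tracy--Widom fluctuations of size $n^{1/2}k^{-1/6}$.

This concerns the null distribution only. We ask what the test can detect, and how much can be gained by changing the scoring function. Let $\rho$ measure the correlation between a letter and its ancestor, and let the deleted positions be uniform. The precise model is in Section~\ref{s:2}. Assume that $k\to\infty$ and $k\le n^\alpha$ with $\alpha<3/11$.

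\emph{For any fixed non-additive scoring function, the optimal score has the same limit law for related strings as for independent ones, as long as $n\rho^2\le k/(\log k)^{100}$. A suitable score does detect relatedness once $n\rho^2$ is a large multiple of $k$, whether or not the normal part is removed. So removing that part gains at most a power of $\log k$. Yet a simple sum over pairs of letters detects relatedness as soon as $n\rho^2\gg\sqrt k$, and no test works when $n\rho^2\ll\sqrt k$.}

For $k=n^\alpha$ this means that, up to logarithms, the score needs $\rho=n^{-1/2+\alpha/2}$, while the best test needs $\rho=n^{-1/2+\alpha/4}$.

\emph{When $n\rho^2\le k/(\log k)^{100}$, the optimal alignment is also a worse estimate than a blind guess. With probability tending to one it contains at most $nk^{-2/3}(\log k)^{50}$ historic pairs. An alignment drawn uniformly, without looking at the strings, contains of order $nk^{-1/2}$.}

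The intuition is geometric. The number of gaps to the left of a position fluctuates by $k^{1/2}$ for the historic alignment. For the optimal alignment, which follows the noise, it should fluctuate by $k^{2/3}$. So the two rarely meet. The difficulty is that the historic alignment attracts the optimal one on every scale between $1$ and $k$, and the attraction is equally strong on all these scales. We must show that the effects of the different scales do not compound.

\subsection{History of this problem}

Hwa and L\"assig \cite{HL}, see also \cite{DHL}, described similarity detection as the pinning of a directed path in a random medium. By non-rigorous arguments they predicted that weak correlations become visible to alignment only on very long scales.

The closest rigorous work on the testing side is by Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ}. They raise the mean along a uniformly random path of length $m$ in a lattice of independent normal variables, and show that the detection threshold is $m^{-1/4}$. They also give evidence that the test based on the maximal path performs poorly. Theorem~\ref{t:best} adapts their strip statistic and second moment argument to strings. Our main contribution is Theorems~\ref{t:score} and~\ref{t:guess}. They locate the threshold of the maximum up to logarithms, and bound the accuracy of the maximizer.

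Pinning by a reinforced straight line is the slow bond problem. Basu, Sidoravicius and Sly \cite{BSS} proved that every fixed reinforcement changes the time constant. For exponential last passage percolation, Sarkar, Sly and Zhang \cite{SSZ} proved that the change is smaller than every power of the reinforcement. An estimate of that strength would correspond to the range $n\rho^2\le k^{1-\epsilon}$ here. We need a different model and a path which is not straight, so we prove our pinning estimate, Proposition~\ref{p:pin}, from the beginning. We take from \cite{SSZ} the idea of an induction on scales through nearly optimal paths. To reach logarithmic precision we treat all scales in one product bound, Lemma~\ref{l:fan}(b).

The other tools have known sources. The reduction of thin last passage models to Brownian motion goes back to \cite{BaS,BM}. Smoothing and interpolation were used for such models in \cite{Sui,Rol}, following Chatterjee \cite{Cha}. The two-sided comparison with stationary profiles follows \cite{BBS}. The joint law of these profiles and its independence properties were developed in \cite{FS,SS,Shen,DV}.

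Section~\ref{s:2} defines the model, and Section~\ref{s:3} finds the threshold for arbitrary tests. Section~\ref{s:4} states the main theorems and derives them from two propositions, which are proved in Section~\ref{s:5}.

\section{Related strings and the decomposition of the scoring function}\label{s:2}

Let $\mu$ be a probability with full support on a finite alphabet $\mathcal A$. A function on $\mathcal A^2$ is \emph{centered} if its $\mu$-average in either variable vanishes. Inner products and norms are those of $L^2(\mu\otimes\mu)$.

Put $m=n-k$, $X=X_1\ldots X_m$ and $Y=Y_1\ldots Y_n$. An alignment is a set $\pi=\{c_1<\dots<c_k\}\subset\{1,\dots,n\}$, the positions of $Y$ which face a gap. For $j\notin\pi$, let $\pi(j)$ be the number of gaps before $j$, so that $Y_j$ is paired with $X_{j-\pi(j)}$. For $j\in\pi$ put $\pi(j)=*$. The number of pairs shared by two alignments is
\[
\ov(\pi,\pi')=\#\{j:\pi(j)=\pi'(j)\ne*\}.
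\]
Given a scoring function $S$, let
\[
S_\pi=\sum_{j\notin\pi}S(X_{j-\pi(j)},Y_j)+\sum_{j\in\pi}S(-,Y_j),
\qquad L_n^k(S)=\max_\pi S_\pi .
\]

Fix a centered function $K\not\equiv0$, and let $\rho\ge0$ satisfy $1+\rho K\ge0$. Under $P_\rho$, the historic alignment $\pi^*=\{c_1^*<\dots<c_k^*\}$ is uniform. Given $\pi^*$, its $m$ pairs of letters and its $k$ deleted letters are independent. Each pair has law
\[
\mu(x)\mu(y)\bigl(1+\rho K(x,y)\bigr),
\]
and each deleted letter has law $\mu$. Only $X$ and $Y$ are observed. Each string is i.i.d.\ with law $\mu$, and under $P_0$ the two are independent.

{\footnotesize The basic example is $K(x,y)=\mathbf 1_{x=y}/\mu(x)-1$. A surviving letter is then copied with probability $\rho$, and otherwise drawn afresh. For uniform $\mu$ and $0<\rho<1$, the function $\log(1+\rho K)$ is an increasing affine function of $K$. The optimal alignments for $S=K$, with zero gap scores, are then exactly the maximum likelihood estimates of $\pi^*$. For fair letters $\pm1$ we get $K(x,y)=xy$, the scoring function $S_2$ of \cite{DMP}.\par}

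On $\mathcal A^2$ we can write uniquely
\[
S(x,y)=s_0+f_1(x)+f_2(y)+T(x,y),
\]
where $f_1,f_2$ have mean zero and $T$ is centered. Put
\[
\sigma=\|T\|,\qquad v^2=\|f_1\|^2+\|f_2\|^2,\qquad \kappa=\langle T,K\rangle .
\]
We call $S$ \emph{additive} if $\sigma=0$. Give $T$ zero gap scores. Then, uniformly in $\pi$,
\begin{equation}\label{e:dec}
S_\pi=ms_0+\Bigl(\sum_{i\le m}f_1(X_i)+\sum_{j\le n}f_2(Y_j)\Bigr)+T_\pi+O(k).
\end{equation}
The bracket is the normal part, and removing it means taking $v=0$.

Throughout, $\mu,K,S$ are fixed, while $k$ and $\rho$ depend on $n\to\infty$. The letters $C,c$ in estimates denote positive constants independent of $n$.

\section{Allowing any test statistic}\label{s:3}

For $w>0$, consider the sum over a band,
\[
U_w=\sum_{i\le m,\ j\le n:\ |j-i-jk/n|\le w}K(X_i,Y_j).
\]

\begin{theorem}\label{t:best}
Let $k\to\infty$ and $k\le n/2$.
\begin{itemize}
\item[(a)] If $n\rho^2/\sqrt k\to0$, the total variation distance between the laws of $(X,Y)$ under $P_\rho$ and $P_0$ tends to $0$.
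\item[(b)] If $n\rho^2/\sqrt k\to\infty$, take $w=(n\rho^2\sqrt k)^{1/2}$. The test which rejects independence when $U_w>n\rho\|K\|^2/8$ has both error probabilities tending to $0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The likelihood ratio $Z$ is the average over $\pi$ of $Z_\pi=\prod_{j\notin\pi}(1+\rho K(X_{j-\pi(j)},Y_j))$. View two alignments as matchings between the positions of $X$ and of $Y$. Their union consists of paths and doubled edges. Indeed, on a cycle both would be increasing bijections between the same two sets, and so would agree. A path integrates to $1$, starting from an end, because $K$ is centered. Hence
\[
E_0Z^2=E(1+\rho^2\|K\|^2)^{\ov(\pi,\pi')},
\]
with $\pi,\pi'$ independent and uniform. It suffices to show that this tends to $1$.

Define $\delta$ by $1+\delta=(1+\rho^2\|K\|^2)^2$. Let $R$ count the $j\le\lceil n/2\rceil$ for which $\pi$ and $\pi'$ have equally many gaps in $[1,j]$. By Cauchy--Schwarz and reversal of the strings, it is enough that $E[(1+\delta)^R-1]\to0$.

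Compare the restriction of $\pi$ to $[1,\lceil n/2\rceil]$ with independent Bernoulli$(k/n)$ gaps. Its density is at most
\[
\frac{\max_l P(\mathrm{Bin}(\lfloor n/2\rfloor,k/n)=l)}{P(\mathrm{Bin}(n,k/n)=k)}\le C .
\]
Since $(1+\delta)^R-1\ge0$, we may therefore take the gaps to be independent Bernoulli. Then $R$ counts the returns to $0$ of a lazy symmetric walk, whose return probability at time $j$ is at most $C\sqrt{n/(jk)}$. The Markov property gives $E\binom Rl\le(Cn/\sqrt k)^l$. Thus
\[
E[(1+\delta)^R-1]\le\sum_{l\ge1}(C\delta n/\sqrt k)^l\to0 .
\]

(b) We have $\sqrt k\ll w\ll n\rho^2$. The number of historic gaps in $[1,j]$ has mean $jk/n$ and variance at most $k$. By the inequalities of Chebyshev and Markov, the band contains at least $n/4$ historic pairs with probability tending to $1$. In that case $E_\rho[U_w\mid\pi^*]\ge n\rho\|K\|^2/4$, whereas $E_0U_w=0$.

Given $\pi^*$, call each historic pair and each deleted letter a unit. The units are independent, and the historic terms of $U_w$ belong to distinct units. Any other term involves two units, and has mean zero when either one is integrated out. It can therefore be correlated only with the terms involving the same two units, and there are at most two such terms. So, under both laws, the conditional variance of $U_w$ is at most $Cnw=o(n^2\rho^2)$. Chebyshev's inequality completes the proof.
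\end{proof}

\section{Using the optimal alignment with $k\le n^\alpha$ gaps}\label{s:4}

We compare the alignment problem with a Brownian functional in which one path is rewarded. Put $N=k+1$, and let $B_1,\dots,B_N$ be independent two-sided standard Brownian motions, called \emph{rows}. A path from $x$ to $y$ through the rows $(a,b]$ is a sequence $x=\gamma_a\le\dots\le\gamma_b=y$. Given a distinguished path $0=p_0\le\dots\le p_N=N$ and $\beta\in\R$, put
\[
\cL^\beta_{a,b}(x,y)=\max_\gamma\sum_{l=a+1}^b\Bigl(B_l(\gamma_l)-B_l(\gamma_{l-1})+\beta\,\bigl|[\gamma_{l-1},\gamma_l]\cap[p_{l-1},p_l]\bigr|\Bigr).
\]
Write $\cL=\cL^0$, and call a maximizing path a \emph{geodesic}. By \cite{Bar,GTW}, $\cL_{0,h}(0,1)$ has the law of the largest eigenvalue of an $h\times h$ GUE matrix with entries of unit variance. Hence
\begin{equation}\label{e:tw}
N^{-1/3}\bigl(\cL_{0,N}(0,N)-2N\bigr)\Rightarrow F_{TW},
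\end{equation}
where $F_{TW}$ is the GUE Tracy--Widom law.

Put $\Lambda=(\log N)^2$. Call $p$ \emph{regular} if
\[
|p_b-p_a-(b-a)|\le\Lambda(b-a)^{2/3}\qquad\text{for all }0\le a<b\le N.
\]
The first proposition says that a logarithmically small reward is invisible on the scale of \eqref{e:tw}.

\begin{proposition}\label{p:pin}
Uniformly over deterministic regular $p$, with probability tending to $1$ as $N\to\infty$,
\[
\sup_{|\beta|\le\Lambda^{-24}}\bigl|\cL^\beta_{0,N}(0,N)-\cL_{0,N}(0,N)\bigr|\le\Lambda^{-3}N^{1/3}.
\]
\end{proposition}

The second proposition connects this with strings. We include an extra reward $\vartheta$ for historic pairs, which will serve to measure accuracy. Put
\[
M^\vartheta=\max_\pi\bigl(T_\pi+\vartheta\ov(\pi,\pi^*)\bigr),\qquad s_n=n^{1/2}k^{-1/6}.
\]

\begin{proposition}\label{p:comp}
Let $k\to\infty$ and $k\le n^\alpha$ with $\alpha<3/11$. Let $\sigma=1$ and $0\le\rho,\vartheta\le\sqrt{k/n}$. Take $p_l=Nc_l^*/n$ for $1\le l\le k$, take the rows independent of $\pi^*$, and put $\beta=(\kappa\rho+\vartheta)\sqrt{n/N}$. For every bounded $\phi$ with three bounded continuous derivatives,
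\[
E_\rho\,\phi\Bigl(\frac{M^\vartheta-2\sqrt{nk}}{s_n}\Bigr)
-E\,\phi\Bigl(\frac{\sqrt{n/N}\,\cL^\beta_{0,N}(0,N)-2\sqrt{nk}}{s_n}\Bigr)\to0 .
\]
\end{proposition}

We can now state the main results.

\begin{theorem}\label{t:score}
Let $k\to\infty$ and $k\le n^\alpha$ with $\alpha<3/11$. Let $S$ be a fixed scoring function with $\sigma>0$.
\begin{itemize}
\item[(a)] Suppose that $n\rho^2\le k/(\log k)^{100}$. Then, under $P_\rho$,
\begin{align*}
\frac{L_n^k(S)-ms_0-2\sigma\sqrt{nk}}{\sigma n^{1/2}k^{-1/6}}&\Rightarrow F_{TW}&&\text{if }v=0,\\
\frac{L_n^k(S)-ms_0-2\sigma\sqrt{nk}}{v\sqrt n}&\Rightarrow\mathcal N(0,1)&&\text{if }v>0.
\end{align*}
In both cases $\sup_t|P_\rho(L_n^k(S)>t)-P_0(L_n^k(S)>t)|\to0$.
\item[(b)] Suppose that $\kappa>0$ and $\liminf n\rho^2/k>4\sigma^2/\kappa^2$. Then there are $t_n$ with $P_0(L_n^k(S)>t_n)\to0$ and $P_\rho(L_n^k(S)>t_n)\to1$.
\end{itemize}
\end{theorem}

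\begin{proof}
Rescale $S$ so that $\sigma=1$. We first check that the path $p$ of Proposition~\ref{p:comp} is regular with probability tending to $1$. Put $c_0^*=0$ and $c_N^*=n+1$. The spacings are exchangeable, so $c_b^*-c_a^*$ has the law of $c_h^*$, where $h=b-a$. For $j\le n$, the event $c_h^*\le j$ says that a hypergeometric variable of mean $jk/n$ is at least $h$. Bernstein's inequality applies to such variables \cite{Hoe}. It bounds the failure probability for each pair $(a,b)$ by $Ce^{-c\Lambda}$, and there are at most $N^2$ pairs.

(a) Let $0\le\vartheta\le\vartheta_n:=\sqrt{k/n}\,(\log k)^{-50}$. Since also $\rho\le\vartheta_n$, the reward in Proposition~\ref{p:comp} satisfies $|\beta|\le\Lambda^{-24}$ for large $n$. Moreover $\sqrt{nN}-\sqrt{nk}=o(s_n)$. The two propositions and \eqref{e:tw} give
\begin{equation}\label{e:M}
(M^\vartheta-2\sqrt{nk})/s_n\Rightarrow F_{TW}\qquad\text{under }P_\rho .
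\end{equation}
Take $\vartheta=0$ and use \eqref{e:dec}, noting that $k=o(s_n)$ and $s_n=o(\sqrt n)$. This settles the case $v=0$. Given $\pi^*$, the bracket in \eqref{e:dec} is a sum of independent bounded terms of mean zero, with total variance $nv^2+o(n)$. The central limit theorem settles the case $v>0$. The last assertion follows because the limits are continuous and also hold for $\rho=0$.

(b) By (a), $L_n^k(S)=ms_0+2\sqrt{nk}+O_P(\sqrt n)$ under $P_0$. Under $P_\rho$ we have $L_n^k(S)\ge S_{\pi^*}=ms_0+m\kappa\rho+O_P(\sqrt n)$. Take $t_n=ms_0+(2+\delta)\sqrt{nk}$ with a small fixed $\delta>0$.
\end{proof}

\begin{theorem}\label{t:guess}
Under the assumptions of Theorem~\ref{t:score}(a), with $P_\rho$-probability tending to $1$, every optimal alignment $\hat\pi$ for $S$ satisfies
\[
\ov(\hat\pi,\pi^*)\le nk^{-2/3}(\log k)^{50}.
\]
If instead $\pi$ is uniform and independent of everything else, then for every $x\ge0$,
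\[
P\bigl(\ov(\pi,\pi^*)\ge xn/\sqrt{2k}\bigr)\to e^{-x^2/2}.
\]
\end{theorem}

\begin{proof}
Again take $\sigma=1$. We have $M^{\vartheta_n}\ge M^0$, and by \eqref{e:M} the two have the same limit law. Hence $(M^{\vartheta_n}-M^0)/s_n\to0$ in probability. To see this, compare the expectations of $\arctan$ of the two rescaled variables, and use tightness. By \eqref{e:dec}, $T_{\hat\pi}\ge M^0-Ck$. Therefore
\[
\vartheta_n\ov(\hat\pi,\pi^*)\le M^{\vartheta_n}-M^0+Ck=o_P(s_n),
\]
which gives the first claim.

Since $k^2=o(n)$, the sets $\pi$ and $\pi^*$ are disjoint with probability tending to $1$. Condition on this. Their union is a uniform set of size $2k$. The order in which points of the two sets occur is an independent simple random walk bridge of length $2k$. Then $\ov(\pi,\pi^*)$ is the total length of those of the $2k+1$ complementary intervals on which the bridge is at $0$.

The lengths are exchangeable with a fixed sum, so they are negatively correlated. They have mean $(1+o(1))n/(2k)$ and variance $O(n^2/k^2)$. The number $R$ of returns of the bridge to $0$ satisfies the classical formula $P(R\ge r)=2^r\binom{2k-r}{k}/\binom{2k}{k}$, which tends to $e^{-x^2/2}$ when $r\sim x\sqrt{2k}$. By Chebyshev's inequality, $\ov(\pi,\pi^*)=(1+o_P(1))Rn/(2k)$.
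\end{proof}

{\bf Remark.} The case $\rho=0$ of Theorem~\ref{t:score} includes the Tracy--Widom limit for two binary strings and small $\alpha$, as anticipated in \cite{DMP}. The exponents $100$ and $3/11$ are not optimized, and the statements are asymptotic. Theorem~\ref{t:score}(a) covers one-sided and two-sided threshold tests. It makes no claim about tests based on the fine structure of the score, such as its parity.

\emph{We leave open whether the optimal score is also suboptimal when the number of gaps is proportional to $n$.}

\section{Technical results}\label{s:5}

\subsection{How to replace the letters by Brownian motions}

\begin{proof}[Proof of Proposition~\ref{p:comp}]
\emph{Step 1: means and covariances.} Extend $X$ to an i.i.d.\ sequence indexed by $\mathbb Z$. Put
\[
Q(x,x')=\sum_y\mu(y)T(x,y)T(x',y),\qquad
\Gamma(x,x')=\sum_y\mu(y)T(x,y)K(x',y).
\]
Both are centered, with $EQ(X_1,X_1)=1$ and $E\Gamma(X_1,X_1)=\kappa$. With probability tending to $1$, for all $a,b\in\{0,\dots,k\}$ and all intervals $I\subset\{1,\dots,n\}$,
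\begin{equation}\label{e:goodX}
\Bigl|\sum_{j\in I}\bigl(Q(X_{j-a},X_{j-b})-\delta_{ab}\bigr)\Bigr|
+\Bigl|\sum_{j\in I}\bigl(\Gamma(X_{j-a},X_{j-b})-\kappa\delta_{ab}\bigr)\Bigr|\le\sqrt{|I|}\log n .
\end{equation}
This is Azuma's inequality, since the summands are bounded martingale differences. Condition on $\pi^*$ and on such an $X$. All bounds below are uniform in this conditioning.

The letters $Y_j$ are now independent. Let $\xi_{j,a}$ be $T(X_{j-a},Y_j)$ minus its conditional mean. The columns $\xi_j=(\xi_{j,a})_{0\le a\le k}$ are independent and have bounded entries. Their covariances are $C_j(a,b)=Q(X_{j-a},X_{j-b})+O(\rho)$. The subtracted mean is $\rho\Gamma(X_{j-a},X_{j-\pi^*(j)})$ for $j\notin\pi^*$, and $0$ otherwise.

For an array $w$ write $w(\pi)=\sum_{j\notin\pi}w_{j,\pi(j)}$. The complement of the union of two alignments consists of at most $2k+1$ intervals, on each of which both are constant. So \eqref{e:goodX}, Cauchy--Schwarz and $\rho\le\sqrt{k/n}$ give, for all $\pi,\pi'$,
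\begin{gather}
T_\pi=\xi(\pi)+\kappa\rho\ov(\pi,\pi^*)+O(k\log n),\label{e:mean}\\
\mathcal E(\pi,\pi'):=\sum_{j\notin\pi\cup\pi'}\bigl(C_j(\pi(j),\pi'(j))-\delta_{\pi(j),\pi'(j)}\bigr)=O(\sqrt{nk}\log n).\label{e:cov}
\end{gather}

\emph{Step 2: interpolation.} Let $\zeta$ be an array of independent standard normals. Put $\theta=(k/n)^{1/4}$ and
\[
F(w)=\frac1\theta\log\sum_\pi e^{\theta(w(\pi)+(\kappa\rho+\vartheta)\ov(\pi,\pi^*))},
\qquad \Phi(w)=\phi\Bigl(\frac{F(w)-2\sqrt{nk}}{s_n}\Bigr).
\]
There are at most $n^k$ alignments, so $F$ differs from the corresponding maximum by at most
\begin{equation}\label{e:soft}
\theta^{-1}k\log n=\theta\sqrt{nk}\log n=n^{1/4}k^{3/4}\log n=o(s_n).
\end{equation}
Here we used $\alpha<3/11$.

Let $\langle\cdot\rangle$ denote the average over independent $\pi,\pi'$, drawn with probabilities proportional to the summands in $F$. Put $u_{j,a}=\langle\mathbf 1_{\pi(j)=a}\rangle$ and $d_j=\langle\mathbf 1_{\pi(j)\ne\pi'(j)}\rangle$. Consider derivatives in directions which have bounded entries and are supported in column $j$. The derivative of $F$ of order $l$ is $\theta^{l-1}$ times a joint cumulant. So the first three are $O(1)$, $O(\theta d_j)$ and $O(\theta^2d_j)$. As $\theta s_n\ge1$, the third derivatives of $\Phi$ are $O(\theta^2d_j/s_n+s_n^{-3})$. A bounded change of column $j$ changes $d_j$ by at most a constant factor.

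Let $w^t=\sqrt{1-t}\,\xi+\sqrt t\,\zeta$, and differentiate $E\Phi(w^t)$ in $t$. In the terms with $\zeta$, integrate by parts. In the term with $\xi_j$, expand the gradient to first order around $\xi_j=0$, use the independence of the columns, and move the Hessian back to $w^t$. This gives
\[
\frac d{dt}E\Phi(w^t)=-\frac12\sum_{j,a,b}(C_j(a,b)-\delta_{ab})\,E\,\partial_{j,a}\partial_{j,b}\Phi(w^t)
+O\Bigl(\frac{\theta^2}{s_n}\sum_jEd_j+\frac n{s_n^3}\Bigr).
\]
The triple sum is the expectation of
\[
\frac{\theta\phi'}{s_n}\bigl\langle\mathcal E(\pi,\pi)-\mathcal E(\pi,\pi')\bigr\rangle+\frac{\phi''}{s_n^2}\bigl\langle\mathcal E(\pi,\pi')\bigr\rangle .
\]
This is $o(1)$ by \eqref{e:cov} and \eqref{e:soft}. Next, $d_j\le2\sum_{a=0}^ku_{j,a}(1-u_{j,a})$, and Gaussian integration by parts gives
\[
\theta\sqrt t\,\sum_{j,a}E\,u_{j,a}(1-u_{j,a})=E\langle\zeta(\pi)\rangle\le E\max_\pi\zeta(\pi)\le\sqrt{2nk\log n}.
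\]
Since $n/s_n^3=\sqrt{k/n}$, the error term is $t^{-1/2}o(1)$, uniformly in $t$. Integrating, we get $E\Phi(\xi)-E\Phi(\zeta)\to0$.

\emph{Step 3: continuous time.} Put $\tau=N/n$ and realize
\[
\zeta_{j,a}=\tau^{-1/2}\bigl(B_{a+1}(j\tau)-B_{a+1}((j-1)\tau)\bigr).
\]
An alignment gives the path $\gamma_l=\tau c_l$. Conversely, a path $\gamma$ gives the alignment $c_l=\lfloor m\gamma_l/N\rfloor+l$, which satisfies $|c_l-\gamma_l/\tau|\le N$. By the modulus of continuity of Brownian motion, with probability tending to $1$,
\[
\max_\pi\bigl(\zeta(\pi)+(\kappa\rho+\vartheta)\ov(\pi,\pi^*)\bigr)
=\tau^{-1/2}\cL^\beta_{0,N}(0,N)+O\bigl(k^{3/2}\log n+k^2\sqrt{k/n}\bigr).
\]
The error is $o(s_n)$ because $\alpha<3/10$. Together with \eqref{e:mean} and \eqref{e:soft}, this proves the proposition.
\end{proof}

\subsection{Stationary profiles with several slopes}

A \emph{line} is a continuous function $f:\R\to\R$ with $f(0)=0$ such that $f(u)/u$ has a finite limit, its slope, as $|u|\to\infty$. A \emph{Brownian line} is a two-sided standard Brownian motion with drift. For lines $f,g$ of different slopes, let
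\[
M(u)=\begin{cases}\sup_{z\le u}(f-g)(z)&\text{if $f$ has the larger slope,}\\ \sup_{z\ge u}(f-g)(z)&\text{otherwise.}\end{cases}
\]
The Pitman transform sends $(f,g)$ to $(f',g')=(f-M+M(0),\,g+M-M(0))$. It exchanges the two slopes. We write $g'=f\star g$.

A \emph{rearrangement} of a finite list of lines with distinct slopes is a list obtained by applying this transform repeatedly to adjacent pairs. We use the following facts from \cite[Theorems 2.1 and 2.2]{DV}. There the lines are numbered in reverse order and are not normalized at $0$.
\begin{itemize}
\item[(P1)] Each ordering of the slopes is realized by exactly one rearrangement.
\item[(P2)] A rearrangement of independent Brownian lines consists of independent Brownian lines.
\item[(P3)] For $x\le y$, the value $\max_{x\le z\le y}[f(z)-f(x)+g(y)-g(z)]$ is the same for $(f',g')$ as for $(f,g)$.
\end{itemize}

When $f$ has the larger slope, put $q(f,g)=\sup_{u\le0}(f-g)(u)=M(0)$. For independent Brownian lines this is exponential, with rate equal to the difference of the slopes. On $[0,\infty)$ we have $f-g-2M\le-M(0)$, with equality when $f-g$ first reaches $M(0)$. Hence $q(f,g)=\sup_{u\ge0}(f'-g')(u)$. By (P2), $q(f,g)$ is therefore independent of the restriction of $(f',g')$ to $(-\infty,0]$. This is the Burke property \cite{OY}.

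Take independent Brownian lines whose slopes form a finite set $\Theta$. For $\lambda\in\Theta$, let $A^\lambda$ be the last line of a rearrangement in which the slope $\lambda$ comes last. By (P1), it does not depend on the order of the other slopes. We call any family with the law of $(A^\lambda)_{\lambda\in\Theta}$ a \emph{fan}. By (P2), each member is a Brownian line, and the law does not depend on the initial order. Three properties follow.
\begin{itemize}
\item[(F1)] A subfamily of a fan is a fan. To see this, put the omitted slopes first.
\item[(F2)] Let $W$ be an independent Brownian line with slope outside $\Theta$. Then $W$ and the lines $A^\lambda\star W$ together form a fan. To see this, put $W$ last.
\item[(F3)] The lines $u\mapsto A^\lambda(-u)$ form a fan, because the transform commutes with this reflection.
\end{itemize}

The next lemma contains the versions we need of the independence properties found in \cite{FS,SS,Shen}.

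\begin{lemma}\label{l:fan}
\begin{itemize}
\item[(a)] Split the slopes of a fan into sets $\Theta_-$ and $\Theta_+$, with every slope in $\Theta_-$ less than every slope in $\Theta_+$. Then $(A^\lambda|_{[0,\infty)})_{\lambda\in\Theta_-}$ and $(A^\lambda|_{(-\infty,0]})_{\lambda\in\Theta_+}$ are independent.
\item[(b)] Take a fan with slopes $\lambda_1<\dots<\lambda_r$, and an independent Brownian line $V$ of slope $\lambda_0<\lambda_1$. For all $z_1,\dots,z_r>0$,
\[
P\bigl(q(A^{\lambda_i},V)\le z_i\text{ for all }i\bigr)\le(\lambda_1-\lambda_0)\,z_r\prod_{i=2}^r\bigl(1+(\lambda_i-\lambda_{i-1})z_{i-1}\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Use induction on $|\Theta_+|$, the empty case being trivial. By (F2), represent the member of slope $\min\Theta_+$ as $W$, and the others as $\hat A^\lambda\star W$, where $\hat A$ is a smaller fan independent of $W$. For $\lambda\in\Theta_-$, the restriction of $\hat A^\lambda\star W$ to $[0,\infty)$ depends only on the restrictions of $\hat A^\lambda$ and $W$ to $[0,\infty)$. For $\lambda>\min\Theta_+$ the same holds with $(-\infty,0]$. The claim follows from the induction hypothesis and the independence of the two halves of $W$.

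(b) Let $E_1,\dots,E_r$ be independent exponentials, where $E_j$ has rate $\lambda_j-\lambda_{j-1}$. We show by induction on $r$ that
\begin{equation}\label{e:dom}
(q(A^{\lambda_i},V))_{i\le r}\quad\text{stochastically dominates}\quad\bigl(\min_{j\le i}E_j\bigr)_{i\le r}.
\end{equation}
The case $r=1$ was noted above. Write $A^{\lambda_1}=W$ and $A^{\lambda_i}=\hat A^i\star W$ for $i\ge2$. Let $(W',V')$ be the Pitman transform of $(W,V)$, with running supremum $M$. We claim that every line $e$ of slope greater than $\lambda_1$ satisfies
\begin{equation}\label{e:min}
q(e\star W,V)\ge\min\{q(W,V),\,q(e\star W',V')\}.
\end{equation}
By the definitions and (P3),
\[
q(e,W)+q(e\star W,V)=\sup_{x\le z\le0}[e(x)+W(z)-W(x)-V(z)]=q(e,W')+q(e\star W',V').
\]
Let $x^*\le0$ attain $q(e,W)$. On $(-\infty,0]$ we have $e-W'=e-W+M-M(0)\le e-W$. If $M(x^*)=M(0)$, then $q(e,W')=q(e,W)$, and so $q(e\star W,V)=q(e\star W',V')$. Otherwise $q(W,V)$ is attained in $(x^*,0]$. There $e\star W=W$, and so $q(e\star W,V)\ge q(W,V)$. This proves \eqref{e:min}.

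By the Burke property, $q(W,V)$ is independent of $(q(\hat A^i\star W',V'))_{i\ge2}$. By (P2), (F1) and (F2), the lines $\hat A^i\star W'$ form a fan independent of $V'$, and $V'$ has slope $\lambda_1$. So \eqref{e:dom} follows from \eqref{e:min} and the induction hypothesis.

Let $P_l$ be the probability that $\min_{j\le i}E_j\le z_i$ for all $i\le l$, with the convention that this is $1$ for $l=0$. On this event there is $j\le l$ with $E_j\le z_l$. The first $j-1$ conditions also hold, and they do not involve $E_j$. Hence
\[
P_l\le z_ly_l,\qquad\text{where }y_l=\sum_{j\le l}(\lambda_j-\lambda_{j-1})P_{j-1}.
\]
Now $y_1=\lambda_1-\lambda_0$ and $y_l\le y_{l-1}(1+(\lambda_l-\lambda_{l-1})z_{l-1})$, which gives the bound.
\end{proof}

\subsection{Nearly optimal paths rarely pass through a given point}

From now on $N$ is large. An event is \emph{overwhelming} if it fails with probability $O(N^{-D})$ for every $D$, uniformly in its parameters. The GUE tail bounds of \cite{LR}, with Gaussian concentration for $t$ beyond a multiple of $h^{2/3}$, give
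\[
P\bigl(|\cL_{0,h}(0,1)-2\sqrt h|\ge th^{-1/6}\bigr)\le Ce^{-ct^{3/2}}\qquad(h\ge1,\ t\ge0).
\]
Use Brownian scaling, a union bound over a grid of mesh $N^{-6}$, and the modulus of continuity of the rows. We find that the following event is overwhelming: for all $a<b$ and $-N^3\le x\le y\le N^3$, with $h=b-a$,
\begin{equation}\label{e:shape}
\bigl|\cL_{a,b}(x,y)-2\sqrt{h(y-x)}\bigr|\le\Lambda h^{-1/6}\sqrt{h+y-x}.
\end{equation}
We also use the quadrangle inequality. For $x\le x'\le u\le u'$,
\begin{equation}\label{e:quad}
\cL_{a,b}(x,u')+\cL_{a,b}(x',u)\le\cL_{a,b}(x,u)+\cL_{a,b}(x',u').
\end{equation}
It follows by taking the coordinatewise minimum and maximum of two geodesics.

\begin{lemma}\label{l:sand}
Let $\Lambda^{21}\le h\le N$ and $\eta=\Lambda^2h^{-1/3}$. Let $A^\pm$ be Brownian lines of slopes $1\pm\eta$, and put
\[
\bar A^\pm(u)=\sup_{x\le u}\bigl(A^\pm(x)+\cL_{0,h}(x,u)\bigr).
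\]
On an overwhelming event, for all $|x+h|\le\eta h$ and $|t|,|u|\le h^{2/3}$,
\[
\cL_{0,h}(x,u)-\cL_{0,h}(x,t)\ge
\begin{cases}\bar A^-(u)-\bar A^-(t)&\text{if }u\ge t,\\ \bar A^+(u)-\bar A^+(t)&\text{if }u\le t.\end{cases}
\]
\end{lemma}

\begin{proof}
Besides \eqref{e:shape}, two bounds hold on an overwhelming event for every row and for the centered part of $A^\pm$. Writing $B$ for any of these, $|B(s)|\le\Lambda(1+|s|)^{3/5}$ for all $s$, and $|B(s)-B(s')|\le\Lambda\sqrt{1+|s-s'|}$ on $[-N^3,N^3]$.

Let $x^\pm=u-d$ attain $\bar A^\pm(u)$, and put $\lambda=1\pm\eta$. By the first bound, a point $x<-N^3$ gives a value at most $-|x|/4$, which is less than the value at $x=u$. So $x^\pm\ge-N^3$.

Put $d_0=h/\lambda^2$ and $z=|\sqrt d-\sqrt{d_0}|$. Then $2\sqrt{hd}-\lambda d=h/\lambda-\lambda z^2$ and $|d-d_0|\le z^2+3z\sqrt h$. Comparing the maximizer with $u-d_0$ gives
\[
z^2\le C\Lambda\bigl(h^{1/3}+z+z^{1/2}h^{1/4}\bigr).
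\]
Hence $z\le C\Lambda^{2/3}h^{1/6}$ and $|d-d_0|\le\Lambda h^{2/3}$. Since $|d_0-h|\ge\frac32\eta h=\frac32\Lambda^2h^{2/3}$, we conclude that $x^-\le x\le x^+$ for every $x$ in the statement.

For the sign relevant to each case we have $x^\pm\le\min(t,u)$, and so
\[
\bar A^\pm(u)-\bar A^\pm(t)\le\cL_{0,h}(x^\pm,u)-\cL_{0,h}(x^\pm,t).
\]
Now apply \eqref{e:quad}.
\end{proof}

Put $\epsilon=\Lambda^{-3}$, and let $h_*$ be the least power of $8$ which is at least $\Lambda^{21}$. Given a power of $8$, say $h\ge h_*$, put $h_i=h/8^{i-1}$ for $1\le i\le r$, where $h_r=h_*$. For $h\le l\le N-h$, let $\mathcal T_l(h)$ be the event that there are $t,y,x_1,\dots,x_r$ with
\[
|t-p_l|\le\Lambda^5,\qquad|y-p_l-h|\le\Lambda^2h^{2/3},\qquad|x_i-p_l+h_i|\le\Lambda^2h_i^{2/3},
\]
such that for every $i\le r$,
\begin{equation}\label{e:near}
\cL_{l-h_i,l}(x_i,t)+\cL_{l,l+h}(t,y)\ge\cL_{l-h_i,l+h}(x_i,y)-\epsilon h_i^{1/3}.
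\end{equation}
This event involves only the rows $(l-h,l+h]$, and no reward. It says that a point near $p_l$ is nearly optimal on all scales at once. The next lemma shows that only a power of $\Lambda$ is lost in total, rather than at each scale.

\begin{lemma}\label{l:touch}
We have $P(\mathcal T_l(h))\le\Lambda^{13}h^{-2/3}$.
\end{lemma}

\begin{proof}
By translation take $p_l=0$. Put $\eta_i=\Lambda^2h_i^{-1/3}$, so that $\eta_{i+1}=2\eta_i$ and $\eta_r\le\Lambda^{-5}$.

Start at level $l-h$ with a fan of slopes $1\pm\eta_i$, $i\le r$, independent of the rows. Apply $\star B_{l-h+1},\dots,\star B_l$ in turn. By (F1) and (F2) we have a fan at every level. Call the final one $(A^\lambda)$. Up to additive constants, $A^{1\pm\eta_i}$ are the profiles of Lemma~\ref{l:sand} for the rows $(l-h_i,l]$, started from the lines at level $l-h_i$.

Next reverse the order of the rows $(l,l+h]$, and replace each row $B$ by $-B(-\,\cdot)$. In these new rows, $\cL_{l,l+h}(u,y)$ is the passage value from $-y$ to $-u$. The same construction gives a fan $(\tilde A^{1-\eta_1},\tilde A^{1+\eta_1})$, independent of $(A^\lambda)$. Define
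\[
D_i^+(u)=A^{1-\eta_i}(u)+\tilde A^{1+\eta_1}(-u),\qquad
D_i^-(u)=A^{1+\eta_i}(u)+\tilde A^{1-\eta_1}(-u).
\]
Thus $D_i^\pm$ is a Brownian motion of variance $2$ per unit time and drift $\mp(\eta_i+\eta_1)$.

By \eqref{e:near}, replacing $t$ by $u$ raises the left side of \eqref{e:near} by at most $\epsilon h_i^{1/3}$. Apply Lemma~\ref{l:sand} to both summands. On $\mathcal T_l(h)$ and an overwhelming event, we get
\[
D_i^\pm(u)-D_i^\pm(t)\le\epsilon h_i^{1/3}\qquad\text{whenever }\pm(u-t)\ge0\text{ and }|u|\le h_i^{2/3}.
\]
Two more events are overwhelming. First, $|D_i^\pm|\le\Lambda^4\le\epsilon h_i^{1/3}$ on $[-\Lambda^5,\Lambda^5]$. Second, $D_i^\pm(u)\le0$ for all $\pm u\ge h_i^{2/3}$, because $\eta_i^2h_i^{2/3}=\Lambda^4$. So, with $z_i=2\epsilon h_i^{1/3}$, it is enough to bound the probability that both
\[
\Bigl\{\sup_{u\ge0}D_i^+(u)\le z_i\text{ for all }i\Bigr\}\qquad\text{and}\qquad
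\Bigl\{\sup_{u\le0}D_i^-(u)\le z_i\text{ for all }i\Bigr\}
\]
occur. These events are independent, by Lemma~\ref{l:fan}(a) applied to each of the two fans.

Lemma~\ref{l:fan}(b) applies to the second event, and by (F3) also to the first. In both cases $\lambda_1-\lambda_0=2\eta_1$ and
\[
(\lambda_i-\lambda_{i-1})z_{i-1}=\eta_{i-1}z_{i-1}=2/\Lambda\qquad(i\ge2).
\]
Since $r\le\log N$ and $z_r\le4\Lambda^4$, each event has probability at most $2\eta_1z_r(1+2/\Lambda)^{\log N}\le16\Lambda^6h^{-1/3}$. Squaring proves the lemma.
\end{proof}

\subsection{Proof that the reward is negligible}

We need one deterministic fact about the direction of geodesics. For a path $\gamma$ and an interval of rows $J=(a',b']$, put $d_J=\gamma_{b'}-\gamma_{a'}$.

\begin{lemma}\label{l:slope}
Consider any continuous rows indexed by $(a,b]$, with $H=b-a>\Lambda^4$. Suppose that their passage values satisfy \eqref{e:shape}, with $2\Lambda$ in place of $\Lambda$, on all subintervals and for all endpoints in $[0,N]$. Let $\gamma$ be a geodesic in $[0,N]$ with $|\gamma_b-\gamma_a-H|\le2\Lambda H^{2/3}$. Then every interval $J\subset(a,b]$ satisfies
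\[
\bigl|d_J-|J|\bigr|\le C\Lambda|J|^{2/3}+C\Lambda^4 .
\]
\end{lemma}

\begin{proof}
Bisect $(a,b]$ repeatedly, stopping at intervals of at most $\Lambda^4$ rows. Put $\nu_I=\sqrt{d_I/|I|}$. For the whole interval, $|\nu-1|\le2\Lambda H^{-1/3}$. Suppose that $I$ has halves $J,J'$ and that $\nu_I\le2$. Passage values add along a geodesic, so \eqref{e:shape} gives
\[
|J|(\nu_J-\nu_I)^2+|J'|(\nu_{J'}-\nu_I)^2=2\nu_I\bigl(|I|\nu_I-|J|\nu_J-|J'|\nu_{J'}\bigr)\le C\Lambda|I|^{1/3}.
\]
Hence $|\nu_J-\nu_I|\le C\Lambda^{1/2}|J|^{-1/3}$. Summing over the ancestors of $J$, we find $|\nu_J-1|\le C\Lambda|J|^{-1/3}$. Since $|J|\ge\Lambda^4/3$, this keeps $\nu_J\le2$, and so the argument continues to the last generation.

Thus $|d_J-|J||\le C\Lambda|J|^{2/3}$ for all bisection intervals. A general interval is a disjoint union of at most two bisection intervals from each generation, and at most two pieces of final intervals. The first kind contribute a geometric series, and the second $O(\Lambda^4)$.
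\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pin}]
The function $\beta\mapsto\cL^\beta$ is convex and nondecreasing. So it suffices to treat $\beta=\Lambda^{-24}$. Put
\[
\Delta_{a,b}=\sup_{0\le x\le y\le N}\bigl(\cL^\beta_{a,b}(x,y)-\cL_{a,b}(x,y)\bigr).
\]
We show that on an overwhelming event
\begin{equation}\label{e:ind}
\Delta_{a,b}\le\epsilon(b-a)^{1/3}\qquad\text{for all }0\le a<b\le N.
\end{equation}
By regularity, the reward in a single row is at most $2\Lambda\beta$.

\emph{The event.} For each $(a,b]$ with $H=b-a>\Lambda^6h_*$, let $h$ be the largest power of $8$ not exceeding $H/\Lambda^6$. Cut $(a,b]$ into consecutive blocks of $h$ rows, the last one possibly shorter. Call a block \emph{inner} unless it is the first block or one of the last two. For an inner block $J$, put
\[
\chi_J=\min\Bigl\{1,\ \frac{2\Lambda\beta}{\epsilon h^{1/3}}\sum_{l\in J}\mathbf 1_{\mathcal T_l(h)}\Bigr\}.
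\]
By Lemma~\ref{l:touch}, $E\chi_J\le2\Lambda^{-7}$. There are at most $8\Lambda^6$ inner blocks, so $\sum_JE\chi_J\le1$. Blocks whose indices agree modulo $3$ give independent variables. Within each of these three classes, $E\exp(\sum\chi_J)\le e^{e-1}$. Hence
\begin{equation}\label{e:chi}
\sum_{J\text{ inner}}\chi_J\le\Lambda
\end{equation}
fails with probability at most $Ce^{-\Lambda/3}$. We work on the overwhelming event where \eqref{e:shape} holds and \eqref{e:chi} holds for every such $(a,b]$. The rest of the proof is a deterministic induction on $H=b-a$.

\emph{Small intervals.} If $H\le\Lambda^6h_*\le8\Lambda^{27}$, then $\Delta_{a,b}\le2\Lambda\beta H\le8\Lambda^{-5}H^{1/3}\le\epsilon H^{1/3}$.

\emph{Moving the endpoints onto $p$.} Let $H>\Lambda^6h_*$, and assume \eqref{e:ind} for all shorter intervals. Fix $x,y$ and a geodesic for $\cL^\beta_{a,b}(x,y)$. If it collects no reward in its first row, the gain $\cL^\beta_{a,b}(x,y)-\cL_{a,b}(x,y)$ is at most $\Delta_{a+1,b}$, and we are done. The last row is treated in the same way.

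Otherwise, replace $x$ by $\max(x,p_a)$ and $y$ by $\min(y,p_b)$. This removes only unrewarded end pieces of the geodesic, so it cannot decrease the gain. We may therefore assume that $x\in[p_a,p_{a+1}]$ and $y\in[p_{b-1},p_b]$. By regularity, $|y-x-H|\le2\Lambda H^{2/3}$.

\emph{Switching on the reward.} Let $\cL^{(l)}$ denote the passage values with the reward present only in the rows up to $l$. Put
\[
\delta_l=\cL^{(l)}_{a,b}(x,y)-\cL^{(l-1)}_{a,b}(x,y)\in[0,2\Lambda\beta].
\]
The gain is $\sum_{a<l\le b}\delta_l$. Cutting a geodesic at the ends of a block $J$ and using the induction hypothesis, we get
\begin{equation}\label{e:block}
\sum_{l\in J}\delta_l\le\epsilon h^{1/3}.
\end{equation}

We claim that if $l$ lies in an inner block and $\delta_l>0$, then $\mathcal T_l(h)$ occurs. Let $\gamma$ be a geodesic for $\cL^{(l)}_{a,b}(x,y)$. Since $\delta_l>0$, it collects reward in row $l$.

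The reward can be absorbed into the rows as a drift. On every proper subinterval $I$ of $(a,b]$, the induction hypothesis gives $0\le\cL^{(l)}-\cL\le|I|^{1/3}$. The same bound holds on $(a,b]$, since $\Delta_{a,b}\le\Delta_{a,b-1}+2\Lambda\beta$. So Lemma~\ref{l:slope} applies to $\gamma$. Applied to row $l$, it gives $|\gamma_l-p_l|\le C\Lambda^4$. Applied to $(l-h_i,l]$ and $(l,l+h]$, it shows that $t=\gamma_l$, $x_i=\gamma_{l-h_i}$ and $y'=\gamma_{l+h}$ lie in the windows required by $\mathcal T_l(h)$. Finally,
\begin{align*}
\cL_{l-h_i,l+h}(x_i,y')\le\cL^{(l)}_{l-h_i,l+h}(x_i,y')
&=\cL^\beta_{l-h_i,l}(x_i,t)+\cL_{l,l+h}(t,y')\\
&\le\cL_{l-h_i,l}(x_i,t)+\cL_{l,l+h}(t,y')+\epsilon h_i^{1/3},
\end{align*}
again by the induction hypothesis. This is \eqref{e:near}, and the claim follows.

By the claim and \eqref{e:block}, an inner block $J$ contributes at most $\epsilon h^{1/3}\chi_J$ to the gain. Each of the three other blocks contributes at most $\epsilon h^{1/3}$. By \eqref{e:chi}, the gain is at most
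\[
(\Lambda+3)\,\epsilon h^{1/3}\le(\Lambda+3)\Lambda^{-2}\,\epsilon H^{1/3}\le\epsilon H^{1/3}.
\]
This proves \eqref{e:ind}. The case $(a,b]=(0,N]$ gives the proposition.
\end{proof}

\end{document}
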